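\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\LARGE\bf Learning Average Reward Nash Equilibria of Dynamic Information Flow Tracking Games: A Counterexample and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Advanced Persistent Threats (APTs) can be detected by Dynamic Information Flow Tracking (DIFT), but inspections are costly and their error rates are unknown. Sahabandu et al.\ modeled this conflict as a nonzero-sum stochastic game. Their main theorem asserts that their algorithm, RL-ARNE, converges to an Average Reward Nash Equilibrium (ARNE). We show that this theorem is false as stated. In a DIFT-APT game with three states, RL-ARNE converges to a non-equilibrium with positive probability from every fully mixed initial policy, and it does so on every sample path if its estimates are replaced by exact values. We then prove the intended conclusion for a different model-free algorithm, whose policies converge almost surely to a single exact ARNE in every finite $K$-player unichain game. This algorithm moves one nondecreasing scalar along a space-filling curve. Its convergence follows from two short lemmas and the convergence of bounded monotone sequences, with no stochastic approximation theory. The guarantee is asymptotic, and the algorithm is not efficient.
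\end{abstract}

\section{Introduction}

Advanced Persistent Threats (APTs) are intruders that work through a computer system in stages while trying to remain unnoticed. Dynamic Information Flow Tracking (DIFT) counters them by marking suspicious flows and inspecting the marked flows at chosen locations. An inspection consumes resources and can miss an attack, so the defender must choose where to inspect against an opponent who chooses where to go.

Sahabandu, Moothedath, Allen, Bushnell, Lee, and Poovendran \cite{source} formulated this problem as an average reward stochastic game with unknown transition probabilities, and proposed an actor-critic algorithm called RL-ARNE. Their main result \cite[Theorems~VI.12 and VI.13]{source} states that its policies converge to an Average Reward Nash Equilibrium (ARNE). The same is claimed for all $K$-player unichain games \cite[Remark~VI.14]{source}. The argument follows four coupled recursions on three time scales through their limiting differential equations.

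That result has no proof, simple or otherwise, because it is false. RL-ARNE moves each player in the direction that improves the \emph{sum} of the two rewards. An attacker trained by it can therefore learn to give up because giving up helps the defender. What can be proved, and briefly, is that an ARNE can be learned under the same assumptions on the game and with the same information. The algorithm has to change. We make the following contributions.
\begin{itemize}
\item We give a three-state DIFT-APT game in which RL-ARNE converges to a policy pair that is not an ARNE. The failure persists with exact value and gradient estimates, for all step sizes (Theorem~\ref{thm:counter}).
\item We give a model-free algorithm, Scan-ARNE, that runs on one trajectory and in which the players exchange one bit per round.
\item We prove that its policies converge almost surely to a single ARNE in every finite unichain game, including the DIFT-APT game (Theorem~\ref{thm:main}). The equilibria need not be unique or isolated, and the induced chains may be periodic or have transient states.
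\end{itemize}

\subsection{Related Work}

The policy update of RL-ARNE is adapted from the algorithm of Prasad, Prashanth, and Bhatnagar for discounted games \cite{prasad}. Our counterexample concerns RL-ARNE as given in the arXiv text \cite{source}. Bowling \cite{bowling} earlier found a flaw in a convergence proof for Q-learning in general-sum games.

The closest antecedent of Scan-ARNE is the regret testing of Foster and Young \cite{foster}, in which a player holds a strategy for a block of time and abandons it if an alternative performs noticeably better. Germano and Lugosi \cite{germano} combined this test with shrinking tolerances and a localized random search. They obtained almost sure convergence to a Nash equilibrium in generic normal-form games. Yongacoglu, Arslan, and Y\"uksel \cite{yongacoglu} used a related rule to learn approximate equilibria of symmetric stochastic games. We take the test and the shrinking tolerance from this line of work. Those procedures use no communication, which makes their task harder than ours. As in \cite{source}, our players may communicate during training. Nash-convergent dynamics for normal-form games with known payoffs are studied in \cite{biggar,wang}.

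Our convergence argument follows the pattern of M{\aa}rtensson's universal adaptive controller \cite{martensson}, where a monotone parameter travels along a dense curve of controllers until the error stops driving it. Space-filling curves are also a standard tool in global optimization \cite{strongin}, and the curve we use is Schoenberg's \cite{schoenberg}. Our step is to combine these ideas. A curve that passes exactly through an equilibrium turns that equilibrium into a barrier for the search, which gives convergence to a point without a genericity assumption.

\subsection{Organization of the Paper}

Section~\ref{sec:defs} fixes notation and states the classical results we use. Section~\ref{sec:game} recalls the DIFT-APT game, and Section~\ref{sec:arne} establishes the properties of its payoffs. Section~\ref{sec:counter} gives the counterexample. Section~\ref{sec:scan}, which does not depend on Section~\ref{sec:counter}, gives Scan-ARNE and its convergence proof. Section~\ref{sec:conclusion} concludes.

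\section{Formal Definitions and Existing Results}\label{sec:defs}

\subsection{Stochastic Games and Average Rewards}

A finite stochastic game has players $k=1,\dots,K$, a finite state set $\bS$, and finite nonempty action sets $\mathcal{A}_k(s)$. When the joint action $\bar a$ is taken at $s$, the state moves to $s'$ with probability $\bP(s'|s,\bar a)$ and player $k$ receives $r_k(s,\bar a,s')$.

A stationary policy $\pi_k$ assigns to each state $s$ a distribution $\pi_k(s,\cdot)$ on $\mathcal{A}_k(s)$. The players randomize independently. The profiles $\pi=(\pi_k,\pi_{-k})$ form a product of simplices
\[
\Pi\subset[0,1]^m,\qquad m=\sum_{k}\sum_{s}|\mathcal{A}_k(s)|.
\]
Let $\Gamma$ be the Euclidean projection of $\mathbb{R}^m$ onto $\Pi$. Write $\bP(\pi)$ for the transition matrix under $\pi$ and $r_k(\pi)\in\mathbb{R}^{\bS}$ for the vector of expected one-step rewards. Their entries are polynomials in $\pi$. If $r_k^t$ is the reward at time $t$, the payoff from initial state $s$ is
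\[
\rho_k(s,\pi)=\liminf_{n\to\infty}\frac1n\,\E_{s,\pi}\sum_{t=0}^{n-1}r_k^t .
\]

\begin{defn}[ARNE]
A profile $\pi\in\Pi$ is an ARNE if $\rho_k(s,\mu,\pi_{-k})\le\rho_k(s,\pi)$ for every state $s$, every player $k$, and every stationary policy $\mu$ of that player.
\end{defn}

\subsection{Unichain Stochastic Games}

\begin{assumption}[Unichain]\label{ass:unichain}
For every deterministic $\pi\in\Pi$, the chain $\bP(\pi)$ has exactly one recurrent class.
\end{assumption}

We use three classical results. The first is the existence theorem that is also the starting point of \cite{source}.

\begin{prop}[\cite{sobel}, Theorem 2]\label{prop:exist}
A finite stochastic game satisfying Assumption~\ref{ass:unichain} has an ARNE.
\end{prop}

\begin{prop}[\cite{blackwell}; \cite{puterman}, Chapters 8 and 9]\label{prop:mdp}
A finite Markov decision process has a deterministic stationary policy that maximizes the average reward from every initial state.
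\end{prop}

\begin{prop}[Azuma's inequality \cite{azuma}]\label{prop:azuma}
If $\phi^0,\dots,\phi^{n-1}$ are martingale differences with $|\phi^t|\le B$, then $\Pr(|\sum_t\phi^t|>x)\le2\exp(-x^2/(2nB^2))$ for all $x>0$.
\end{prop}

\section{Problem Formulation: DIFT-APT Game}\label{sec:game}

This section recalls the model of \cite[Sections~III and IV]{source}. The players are DIFT ($D$) and the APT ($A$).

\subsection{State Space and Action Space}

The system is a finite directed graph on nodes $u_1,\dots,u_N$, assumed acyclic as in \cite[Assumption~V.1]{source}. It has a set of entry points and a set $\mathcal{D}_j$ of destinations for each attack stage $j=1,\dots,M$. The states are the initial state $s_0$ and the pairs $s_i^j=(u_i,j)$. We call $s_i^j$ a destination state if $u_i\in\mathcal{D}_j$.

At a state $s_i^j$ that is not a destination state, the successors are the states $s_{i'}^j$ for which $(u_i,u_{i'})$ is an edge. The APT's action $a$ is a successor to move to, or $\varnothing$ (quit). DIFT's action $d$ is a successor to inspect, or $0$ (no inspection).

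At all other states $d=0$. At $s_0$ the APT moves to an entry point of its choice in stage $1$. At a destination state $s_i^j$ it moves to $s_i^{j+1}$ if $j<M$, and to $s_0$ if $j=M$.

\subsection{Transition and Reward Structure}

If $d=a$, the inspection misses the attack with an unknown probability $FN(a)$ and detects it otherwise. The outcomes at a state $s$ are as follows, where $j$ is the current stage.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Case & $s'$ & $r_D$ & $r_A$\\
\midrule
$a=\varnothing$, $d=0$ & $s_0$ & $\sigma_D^j$ & $\sigma_A^j$\\
$a=\varnothing$, $d\ne0$ & $s_0$ & $\sigma_D^j+\mathcal{C}_D(s)$ & $\sigma_A^j$\\
$d=a$, detected & $s_0$ & $\alpha_D^j+\mathcal{C}_D(s)$ & $\alpha_A^j$\\
$d=a$, missed & $a$ & $0$ & $b_A(a)$\\
$a\ne\varnothing$, $d=0$ & $a$ & $b_D(a)$ & $b_A(a)$\\
$a\ne\varnothing$, $d\notin\{0,a\}$ & $a$ & $\mathcal{C}_D(s)$ & $b_A(a)$\\
\bottomrule
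\end{tabular}
\end{center}
Here $b_k(a)=\beta_k^l$ if $a$ is a destination state of stage $l$, and $b_k(a)=0$ otherwise. The constants $\alpha_D^j,\sigma_D^j,\beta_A^j$ are positive. The constants $\alpha_A^j,\sigma_A^j,\beta_D^j$ and the inspection costs $\mathcal{C}_D(s)$ are negative.

\section{Analyzing ARNE of the DIFT-APT Game}\label{sec:arne}

The DIFT-APT game is unichain, as observed in \cite[Theorem~V.2]{source}. To see this, put $s_0$ first and order the other states by stage, and within a stage by a topological order of the graph. Every transition goes strictly forward or returns to $s_0$, so every recurrent class contains $s_0$.

The next lemma shows that the payoffs of a unichain game vary regularly with the policy and can be measured by playing.

\begin{lemma}\label{lem:payoff}
Under Assumption~\ref{ass:unichain}, the following hold.
\begin{enumerate}
\item The payoff $\rho_k(s,\pi)=\rho_k(\pi)$ does not depend on $s$ and is Lipschitz in $\pi$.
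\item There is a constant $B>0$ such that, for all $k$, $\pi$, $n$ and all initial states, the mean reward $\hat\rho_k$ over $n$ steps of $\pi$ satisfies
\[
\Pr\Big(|\hat\rho_k-\rho_k(\pi)|>n^{-1/3}+\tfrac{B}{n}\Big)\le2e^{-n^{1/3}/(2B^2)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a reference state $s_0$ and consider the Poisson equation, a square linear system in $(\rho,v)\in\mathbb{R}\times\mathbb{R}^{\bS}$:
\begin{equation}\label{eq:poisson}
\rho\mathbf{1}+v=r_k(\pi)+\bP(\pi)v,\qquad v(s_0)=0 .
\end{equation}
Let $(\rho,v)$ solve the homogeneous system. Evaluating at a maximizer and at a minimizer of $v$ gives $\rho=0$. Then $v=\bP(\pi)v$, so the maximizers and the minimizers of $v$ form closed sets of $\bP(\pi)$. These sets are also closed for any deterministic profile whose actions lie in the supports of $\pi$, so both contain that profile's unique recurrent class. Hence $v$ is constant, and $v=0$.

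Thus \eqref{eq:poisson} is nonsingular for every $\pi$. By Cramer's rule, its solution is a rational function of $\pi$ whose denominator does not vanish on the compact convex set $\Pi$. The solution is therefore bounded and Lipschitz.

Along a trajectory of $\pi$, put $\phi^t=r_k^t-\rho+v(s^{t+1})-v(s^t)$. These are martingale differences by \eqref{eq:poisson}, and
\[
n(\hat\rho_k-\rho)=\sum_{t=0}^{n-1}\phi^t+v(s^0)-v(s^n).
\]
Choose $B$ to bound $|\phi^t|$ and $|v(s)-v(s')|$ for all $k$ and $\pi$. Taking expectations, dividing by $n$, and letting $n\to\infty$ gives $\rho_k(s,\pi)=\rho$, which proves 1). Proposition~\ref{prop:azuma} with $x=n^{2/3}$ proves 2).
\end{proof}

List all pairs consisting of a player and one of that player's deterministic stationary policies as $(k_1,\mu_1),\dots,(k_J,\mu_J)$, and extend the list with period $J$. Against fixed stationary opponents a player faces a finite Markov decision process. By Proposition~\ref{prop:mdp}, $\pi$ is therefore an ARNE if and only if
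\begin{equation}\label{eq:test}
G_j(\pi):=\rho_{k_j}(\mu_j,\pi_{-k_j})-\rho_{k_j}(\pi)\le0\quad\text{for all }j .
\end{equation}

\section{Analysis of the RL-ARNE Algorithm}\label{sec:counter}

\subsection{The Algorithm}

RL-ARNE \cite[Algorithm~VI.1]{source} starts at $s_0$ with an arbitrary policy $\pi^0$ and with $v_k^0=\rho_k^0=\epsilon_k^0=0$. At step $n\ge0$ it samples actions $a_k$ from $\pi_k^n$ at the current state $s$, and observes the next state $s'$ and the rewards $r_k^n$. With
\[
\phi_k^n=r_k^n-\rho_k^n+v_k^n(s')-v_k^n(s),
\]
its lines 9--11 are the updates
\begin{align}
v_k^{n+1}(s)&=v_k^n(s)+\delta_v^n\phi_k^n,\label{eq:v}\\
\rho_k^{n+1}&=\rho_k^n+\tfrac{\delta_\rho^n}{n+1}(r_k^n-\rho_k^n),\label{eq:rho}\\
\epsilon_k^{n+1}(s,a_k)&=(1-\delta_\epsilon^n)\epsilon_k^n(s,a_k)+\delta_\epsilon^n(\phi_D^n+\phi_A^n).\label{eq:eps}
\end{align}
Line 12 adds
\begin{equation}\label{eq:pi}
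h_k^n=\delta_\pi^n\sqrt{\pi_k^n(s,a_k)}\;|\phi_k^n|\,\sgn\big(\epsilon_k^n(s,a_k)\big)
\end{equation}
to the entry $\pi_k^n(s,a_k)$ and then applies $\Gamma$. In \cite{source}, $\sgn$ is a smoothed sign function such as $\tanh(c\,\cdot)$. We use only that it is odd, nondecreasing, and positive on $(0,\infty)$. At a state with two actions, line 12 changes the probability of the sampled action by $h_k^n/2$ and clips the result to $[0,1]$.

The step sizes are required to have divergent sums and summable squares,\footnote{Assumption II.6 of \cite{source} prints $\sum_n(\delta^n)^2=0$. Its examples show that $\sum_n(\delta^n)^2<\infty$ is meant.} with $\delta_v^n=\delta_\epsilon^n\gg\delta_\rho^n\gg\delta_\pi^n$. We call such step sizes admissible.

\subsection{A Counterexample}

Take one stage and a graph with one edge, from the entry point $u_1$ to the destination $u_2$. Dropping the stage index, the states are $s_0,s_1,s_2$. Set $FN(s_2)=1/2$, $\mathcal{C}_D(s_1)=-5$, and
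\[
(\alpha_D,\beta_D,\sigma_D)=(1,-1,7),\quad(\alpha_A,\beta_A,\sigma_A)=(-1,1,-1).
\]
All choices and all nonzero rewards occur at $s_1$. A profile is described by the probability $x_D=\pi_D(s_1,0)$ of not inspecting and the probability $x_A=\pi_A(s_1,\varnothing)$ of quitting.

\begin{lemma}\label{lem:quit}
No profile with $x_A>0$ is an ARNE of this game.
\end{lemma}

\begin{proof}
Consider the cycles between visits to $s_0$. A cycle in which the APT quits has length $2$ and pays it $-1$. A cycle in which it attacks has some expected length $\ell\in[2,3]$ that depends only on $x_D$, and pays it $x_D$ in expectation. Hence
\[
\rho_A=\frac{(1-x_A)x_D-x_A}{(1-x_A)\ell+2x_A}.
\]
This is a weighted mean of $x_D/\ell\ge0$ and $-1/2$. If $x_A>0$, the second weight is positive, so switching to $x_A=0$ is strictly better.
\end{proof}

\begin{theorem}\label{thm:counter}
Run RL-ARNE on this game from any policy with $x_D^0,x_A^0>0$.
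\begin{enumerate}
\item Suppose that the step sizes are admissible and nonincreasing, with $\delta_v^0\le1/3$ and $\sum_n\delta_\rho^n/(n+1)\le1/6$. Then, with positive probability, $x_D^n=x_A^n=1$ for all large $n$.
\item Suppose instead that $\epsilon_k^n(s,a_k)$ in \eqref{eq:pi} is replaced by the quantity it is meant to estimate in \cite[Theorem~VI.8]{source}, namely $\E[\phi_D+\phi_A\,|\,s,a_k]$ computed under $\pi^n$ from the exact solutions of \eqref{eq:poisson}. Then, for any nonnegative step sizes and on every sample path, $\pi^n$ converges to a profile with $x_A\ge x_A^0$.
\end{enumerate}
In both cases the limit is not an ARNE.
\end{theorem}

The hypotheses of 1) hold, for example, when $\delta_v^n=\delta_\epsilon^n$, $\delta_\rho^n$, and $\delta_\pi^n$ equal $(n+1)^{-p}/20$ with $p=0.6$, $0.8$, and $1$, respectively. So 1) refutes \cite[Theorem~VI.13]{source}, and 2) shows that better estimates would not restore it.

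\begin{proof}
1) Consider the path on which $(d,a)=(0,\varnothing)$ is played at every visit to $s_1$. The state is $s_0$ at even times and $s_1$ at odd times. Let $\rho^n,v^n,\phi^n$ be the sums of the two players' variables on this path. They obey \eqref{eq:v} and \eqref{eq:rho} with rewards $0,6,0,6,\dots$, and by linearity $\phi_D^n=\frac76\phi^n$ and $\phi_A^n=-\frac16\phi^n$. From \eqref{eq:rho},
\[
0\le\rho^n\le6\sum_{l\ge0}\frac{\delta_\rho^l}{l+1}\le1 .
\]
The difference $w^n=v^n(s_1)-v^n(s_0)$ starts at $0$ and satisfies
\[
w^{n+1}=(1-\delta_v^n)w^n+\delta_v^n\cdot
\begin{cases}\rho^n,&n\text{ even},\\ 6-\rho^n,&n\text{ odd}.\end{cases}
\]
If $n$ is even and $w^n\le4$, then $w^{n+1}\le4-3\delta_v^n$ and
\[
w^{n+2}\le4-3\delta_v^n+\delta_v^{n+1}(2+3\delta_v^n)\le4 .
\]
Thus $w^n\le4$ for all $n$, and $\phi^n=6-\rho^n-w^n\ge1$ for odd $n$.

By \eqref{eq:eps}, $\epsilon_D^n(s_1,0)$ and $\epsilon_A^n(s_1,\varnothing)$ are zero for $n\le1$ and at least $\delta_\epsilon^1>0$ afterwards. So $x_D^n$ and $x_A^n$ never decrease, and for odd $n\ge3$,
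\[
x_k^{n+1}\ge\min\Big\{1,\;x_k^n+\tfrac1{12}\delta_\pi^n\sqrt{x_k^0}\,\sgn(\delta_\epsilon^1)\Big\}.
\]
The sum of $\delta_\pi^n$ over odd $n$ diverges, because the sequence is nonincreasing and has divergent sum. Hence there is a deterministic $T$ such that $x_D^n=x_A^n=1$ on this path for all $n\ge T$. The algorithm follows the path up to time $T$ with probability at least $(x_D^0x_A^0)^T>0$, and from then on it follows the path with probability one.

2) Fix $\pi$ and let $g=\rho_D(\pi)+\rho_A(\pi)$. The expected total reward of a cycle is a mixture of $6,1,0,-2$, and a cycle has length at least $2$, so $-1\le g\le3$. By \eqref{eq:poisson}, $v_D+v_A$ takes the values $0,g,-g$ at $s_0,s_1,s_2$. Therefore $\E[\phi_D+\phi_A\,|\,s_1,d,a]+2g$ is given by
\[
\begin{array}{c|cc}
 & a=\varnothing & a=s_2\\ \hline
d=0 & 6 & -g\\
d=s_2 & 1 & -2-g/2
\end{array}
\]
For $-1\le g\le3$, the first row exceeds the second entrywise, and the first column exceeds the second entrywise. Since $\E[\phi_D+\phi_A\,|\,s_1]=0$ by \eqref{eq:poisson}, the exact values satisfy
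\begin{align*}
\epsilon_D(s_1,0)&\ge0\ge\epsilon_D(s_1,s_2),\\
\epsilon_A(s_1,\varnothing)&\ge0\ge\epsilon_A(s_1,s_2).
\end{align*}
Whichever actions are sampled, \eqref{eq:pi} cannot decrease $x_D^n$ or $x_A^n$. Both sequences converge, and $\lim x_A^n\ge x_A^0$.

In both cases Lemma~\ref{lem:quit} applies to the limit.
\end{proof}

\begin{remark}
The example locates an error in the proof of \cite[Lemma~VI.11]{source}. That proof infers the sign of $\E[\phi_D+\phi_A\,|\,s,a_k]$ from the sign of the single term $\E[\phi_k\,|\,s,a_k]$. At $x_D=x_A=1$, the attack action has $\E[\phi_A]=5/2$ but $\E[\phi_D]=-23/2$.
\end{remark}

\begin{remark}
The action sets and simulations of \cite{source} allow the inspection used above, although its text also contains a sentence excluding inspections at entry points and destinations. If that exclusion is enforced, DIFT has only the action $0$ in our example. The proofs then apply with $x_D\equiv1$ and the second row of the matrix deleted.
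\end{remark}

\section{Design and Analysis of the Scan-ARNE Algorithm}\label{sec:scan}

\subsection{Scan-ARNE: Testing Policies Along a Curve}

We first arrange all policy profiles on one periodic curve, using Schoenberg's construction \cite{schoenberg}. Let $\psi$ be the even function of period $2$ that equals $0$ on $[0,\frac13]$, equals $1$ on $[\frac23,1]$, and is linear on $[\frac13,\frac23]$. For $\theta\in\mathbb{R}$, define $\gamma(\theta)=\Gamma(z(\theta))$, where
\begin{equation}\label{eq:curve}
z_i(\theta)=\sum_{j\ge0}2^{-j-1}\psi(3^{mj+i}\theta),\qquad i=0,\dots,m-1 .
\end{equation}

Algorithm~\ref{alg:scan} tests one deviation from the list in \eqref{eq:test} per round. It advances along the curve when that deviation appears profitable, and otherwise stays where it is. Each block of play starts in the state where the previous block ended.

\begin{algorithm}[h]
\caption{Scan-ARNE}\label{alg:scan}
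\begin{algorithmic}[1]
\State \textbf{Input:} state and action sets, any $\theta_2\in\mathbb{R}$
\For{$n=2,3,\dots$}
\State $\pi^n\gets\gamma(\theta_n)$ and $k\gets k_n$
\State Play $\pi^n$ for $n$ steps; let $X_n$ be $k$'s mean reward
\State Play $(\mu_n,\pi^n_{-k})$ for $n$ steps; let $Y_n$ be $k$'s mean reward
\State $\theta_{n+1}\gets\theta_n+\frac1n\,\mathbf{1}\{Y_n-X_n>1/\log n\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Like RL-ARNE \cite[Remark~VI.1]{source}, this is a training procedure whose output is the policy $\pi^n$. It needs no transition probabilities, mixing bounds, or resets. Each player observes the state and its own rewards, and player $k_n$ announces the indicator in line~6. By comparison, RL-ARNE exchanges the real numbers $\phi_k^n$ at every step.
\end{remark}

\subsection{Convergence Proof of the Scan-ARNE Algorithm}

We need only the following properties of the curve.

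\begin{lemma}\label{lem:curve}
The map $\gamma:\mathbb{R}\to\Pi$ has period $2$, is onto, and is H\"older continuous with exponent $\eta=1/(2m)$.
\end{lemma}

\begin{proof}
Periodicity is inherited from $\psi$. Given bits $b_0,b_1,\dots$, let $\theta=\sum_{l\ge0}2b_l3^{-l-1}$. Modulo $2$, the number $3^l\theta$ lies in $[\frac{2b_l}3,\frac{2b_l+1}3]$, so $\psi(3^l\theta)=b_l$. The binary digits of all coordinates in \eqref{eq:curve} can thus be prescribed freely, and $z$ maps onto $[0,1]^m\supset\Pi$.

Next, $|\psi(u)-\psi(u')|\le\min\{1,3|u-u'|\}\le(3|u-u'|)^\eta$. Since $3\cdot3^{mj+i}\le3^{m(j+1)}$, this gives
\[
|z_i(\theta)-z_i(\theta')|\le\sum_{j\ge0}\Big(\frac{\sqrt3}{2}\Big)^{j+1}|\theta-\theta'|^\eta\le7|\theta-\theta'|^\eta .
\]
Both properties pass to $\gamma$, because $\Gamma$ fixes $\Pi$ and is nonexpansive.
\end{proof}

The main theorem rests on two observations: after a finite time the search cannot pass an equilibrium, and it cannot converge anywhere else.

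\begin{theorem}\label{thm:main}
Consider a finite $K$-player stochastic game that satisfies Assumption~\ref{ass:unichain}, such as the DIFT-APT game. For every initial state and every $\theta_2$, with probability one the policies $\pi^n$ of Algorithm~\ref{alg:scan} converge and their limit is an ARNE.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:payoff} to each block, conditionally on the history before that block. The failure probabilities are summable in $n$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:error}
|Y_n-X_n-G_n(\pi^n)|\le3n^{-1/3}
\end{equation}
for all large $n$. Fix a sample path with this property. By Lemmas~\ref{lem:payoff} and~\ref{lem:curve}, the finitely many functions $G_j\circ\gamma$ are $\eta$-H\"older with a common constant $C$. Choose $n_0$ such that, for all $n\ge n_0$, both \eqref{eq:error} and $Cn^{-\eta}+3n^{-1/3}\le1/\log n$ hold.

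\emph{The policies converge.} By Proposition~\ref{prop:exist} and Lemma~\ref{lem:curve}, there is a $\theta^\star\ge\theta_{n_0}$ such that $\gamma(\theta^\star)$ is an ARNE. To pass $\theta^\star$, the sequence would have to advance at some $n\ge n_0$ with $\theta^\star-1/n<\theta_n\le\theta^\star$. At such an $n$, however, $G_n(\gamma(\theta^\star))\le0$ gives
\[
Y_n-X_n\le Cn^{-\eta}+3n^{-1/3}\le1/\log n,
\]
so it does not advance. Thus $\theta_n$ is nondecreasing and bounded by $\theta^\star$. It has a finite limit $\theta_\infty$, and $\pi^n\to\pi^\infty:=\gamma(\theta_\infty)$.

\emph{The limit is an ARNE.} Otherwise $G_j(\pi^\infty)>0$ for some $j$, by \eqref{eq:test}. Along the rounds $n\equiv j\pmod J$, inequality \eqref{eq:error} gives $Y_n-X_n\to G_j(\pi^\infty)>0$. So $\theta_n$ advances by $1/n$ in all but finitely many of these rounds. The sum of $1/n$ over a residue class diverges, which contradicts $\theta_\infty<\infty$.
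\end{proof}

\begin{remark}
The series \eqref{eq:curve} may be cut off after $\lceil\log_2n\rceil$ terms in round $n$. This changes $\pi^n$ by $O(1/n)$, which is absorbed by enlarging $C$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}, like the claim in \cite{source}, gives no rate. Scan-ARNE is an exhaustive search and is not meant for large instances. The class of unichain games contains all bimatrix games, for which computing a Nash equilibrium is PPAD-complete \cite{chen}, so a polynomial-time method for the whole class is not expected.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for RL-ARNE fails in a DIFT-APT game with three states, because the policy update follows the sum of the players' rewards. Its intended conclusion holds for Scan-ARNE, which learns an exact ARNE of every finite unichain game almost surely from a single trajectory. The proof reduces to showing that one monotone sequence is bounded. We do not know whether the acyclic structure of the DIFT-APT game permits an efficient algorithm with the same guarantee.

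\end{document}
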